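\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}

\title{The Power and the Limits of Historical Gradient Dynamics\\ in Uniform P-Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

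\begin{document}

\maketitle

\begin{abstract}
The uniform P-property is a classical condition for a game to have a unique Nash equilibrium. It does not require monotonicity, and gradient play can diverge under it. We show that memory repairs this failure. For every condition number $\kappa$ we give one explicit gradient rule, with fixed coefficients and $O(\sqrt{\kappa})$ stored vectors, whose last iterate converges in every uniform P-game with Lipschitz gradients, closed convex strategy sets and condition number $\kappa$. Relative accuracy $\epsilon$ takes $e^{O(\sqrt{\kappa})}\log(1/\epsilon)$ rounds, whatever the number of players.

We then prove that these bounds are nearly optimal among historical methods, that is, linear recursions in past strategies and gradients with fixed coefficients. With $\kappa$ measured in the maximum norm, a rule shared by the players that converges in all such games needs a time horizon of $\Omega(\sqrt{\kappa}/\log^3\kappa)$, and needs $e^{\Omega(\sqrt{\kappa}/\log\kappa)}$ rounds to halve its error. The obstruction is nonlinear: in unconstrained linear P-games with scalar strategies, a horizon of $O(\kappa^{1/4})$ already makes the characteristic polynomial stable.
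\end{abstract}

\section{Introduction}

Whether agents who see only their own gradients can settle at a Nash equilibrium is an old question in Economics, and a central one in Optimization and Machine Learning. Suppose that each of $N$ players selects $\bw^{(i)}$ from a closed convex set $\mathcal{W}^{(i)}$ and pays a cost that is convex in her own strategy. Let $F^{(i)}(\bw)$ be the gradient of that cost with respect to $\bw^{(i)}$. A profile $\bw^*$ in $\mathcal{W}=\prod_i\mathcal{W}^{(i)}$ is a Nash equilibrium exactly when
\begin{equation}\label{eq:VI}
\langle F(\bw^*),\bw-\bw^*\rangle\ge 0,\quad\forall\,\bw\in\mathcal{W}.
\end{equation}

Most last-iterate guarantees assume that $F$ is monotone, or nearly so. Uniqueness of the equilibrium needs much less. It suffices that $F$ be a continuous \emph{uniform P-function} \cite{FP03}: for some $\mu>0$ and all $\bw,\hat\bw\in\mathcal{W}$,
\begin{equation}\label{eq:P}
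\max_{i}\,\bigl\langle F^{(i)}(\bw)-F^{(i)}(\hat\bw),\,\bw^{(i)}-\hat\bw^{(i)}\bigr\rangle\ \ge\ \mu\|\bw-\hat\bw\|^2 .
\end{equation}
Strong monotonicity asks this of the sum over the players. Condition \eqref{eq:P} asks it of a single player, who may depend on the two profiles. For a linear game with scalar strategies it says that all principal minors of the Jacobian are positive, which is the hypothesis of Gale and Nikaido \cite{GN65}.

Hicks \cite{Hicks} proposed this condition on minors as a criterion for the stability of markets, and Samuelson \cite{Sam44} showed that it does not make the adjustment dynamics stable. Three players are enough to see why. If $F^{(i)}(\bw)=w^{(i)}+3w^{(i+1)}$, with indices modulo $3$, the principal minors equal $1$ or $28$, while two eigenvalues have real part $-1/2$. This game is not monotone in any inner product, and Gradient Descent spirals away from its equilibrium.

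Memory can cure such behavior. One extra past gradient makes Gradient Descent/Ascent converge in bilinear zero-sum games \cite{DISZ18}. Anagnostides and Penna \cite{AP20} placed this optimistic method within the family of \emph{Historical Gradient Descent/Ascent} (HGDA), which combines $k$ past strategies and gradients with fixed coefficients. They reduced its convergence in bilinear games to the stability of a polynomial, and proposed that the historical terms be designed as a regulator. In their games, however, a horizon of $k=2$ is already enough. We ask what a longer history is good for. Can it make every uniform P-game stable, and if so, how much memory and time does that take?

\paragraph{Related Work}
Last-iterate rates for the optimistic method in monotone games were obtained in \cite{GPD20}, and the frequency-domain analysis of HGDA was extended to strongly monotone cocoercive operators in \cite{AP22}. A large literature relaxes monotonicity by a controlled amount; see \cite{AKW24} and its references. Those assumptions still constrain a sum over all players.

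Uniform P-functions are standard in the theory of variational inequalities, where they are treated by centralized methods that use Jacobians \cite{FP03}. Parise and Ozdaglar \cite{PO19} showed that they arise naturally in network games. Convergence of best responses is known under further structure, such as a contraction property or a potential \cite{SFPP14,PO19}. A second classical remedy gives every player her own learning rate, on widely separated scales \cite{FF58,McF68}; it uses as many time scales as there are players. We are not aware of an earlier gradient rule that converges in all uniform P-games at a rate independent of $N$.

In general games, uncoupled dynamics without memory cannot guarantee convergence to equilibrium \cite{HM03}, although randomized search with memory can reach approximate equilibria of finite games \cite{HM06}. Auxiliary states can also stabilize an equilibrium locally \cite{SA05,TS23}, subject to limitations \cite{TS23,AGS26}. Our convergence guarantee is global, and one rule serves the whole class.

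We use several known ideas. Pulling the iterate toward a moving average appears in \cite{ZXSL20}. Our analysis is a dynamic form of the method of continuity, expressed through Campanato's nearness of operators \cite{Cam94} and Robinson's normal map \cite{Rob92}. Cycles on the roots of unity were used in \cite{GTD23} to rule out acceleration of the heavy-ball method. The last step of our lower bound is a discrete form of Bode's gain-phase relation \cite{Bode}.

\paragraph{Our Contributions}
Let $L$ be a Lipschitz constant of $F$, and let $\kappa=L/\mu$. In Section~\ref{sec:upper} each player takes a projected gradient step from a weighted mean of $\lceil 8\sqrt\kappa\rceil$ moving averages of her own past strategies. We prove that the last iterate converges linearly in every uniform P-game with these constants, and halves its error within $e^{O(\sqrt\kappa)}$ rounds (Theorem~\ref{thm:upper}). The players need to know only $\mu$ and $L$. For scalar strategies, \eqref{eq:P} is also necessary for a guarantee that is uniform over box constraints and linear perturbations of the costs (Proposition~\ref{prop:converse}).

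In Section~\ref{sec:lower} we show that no historical method does substantially better, when $\kappa$ is measured in the maximum norm (Theorem~\ref{thm:lower}). Thus, for HGDA on unconstrained P-games with arbitrarily many players,
\[
\text{least horizon}=\kappa^{1/2+o(1)},\qquad \text{least halving time}=\exp\bigl(\kappa^{1/2+o(1)}\bigr).
\]
The proof turns a small phase lag in the frequency response of a rule into a P-game on which the rule cycles. Giving the players different coefficients does not help, if the guarantee is to be independent of $N$ (Corollary~\ref{cor:hetero}).

Finally, the characteristic polynomial does not detect this barrier. A rule with horizon $O(\kappa^{1/4})$ is stable in every unconstrained linear P-game with scalar strategies (Theorem~\ref{thm:linear}).

\section{Preliminaries}

\paragraph{P-Games}
Each $\mathcal{W}^{(i)}$ is a nonempty closed convex subset of a Euclidean space with norm $|\cdot|$. Profiles are measured in the \emph{maximum norm} $\|\bw\|=\max_i|\bw^{(i)}|$, unless we say otherwise. A \emph{$(\mu,L)$-game}, where $0<\mu\le L$, is a game whose operator $F$ is $L$-Lipschitz on $\mathcal{W}$ and satisfies \eqref{eq:P}. For matrices, this normalization of $\mu$ is that of \cite{MP90}. Under it, several independent $(\mu,L)$-games played side by side form a $(\mu,L)$-game. We call a game \emph{scalar} if $\mathcal{W}^{(i)}=\R$ for every $i$. The projection $\Pi$ onto $\mathcal{W}$ acts on each player separately and is nonexpansive.

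\paragraph{Historical Gradient Descent/Ascent}
Let $\sigma$ be the shift $(\sigma\bw)_t=\bw_{t+1}$. As in \cite{AP20}, an HGDA rule with \emph{horizon} $k$ consists of real polynomials $S$ and $G$, where $S$ is monic of degree $k$ and $\deg G<k$. We absorb the learning rate into $G$. In an unconstrained game its trajectories are the solutions of
\begin{equation}\label{eq:HGDA}
S(\sigma)\,\bw_t+G(\sigma)\,F(\bw_t)=\mathbf{0},\qquad t\ge0,
\end{equation}
with arbitrary $\bw_0,\dots,\bw_{k-1}$. The rule \emph{converges} in a game if every trajectory tends to the equilibrium $\bw^*$. Its \emph{halving time} on a class of games is the least integer $\tau$, or $\infty$ if there is none, such that every trajectory in every game of the class satisfies
\[
\|\bw_t-\bw^*\|\le\tfrac12\max_{s<k}\|\bw_s-\bw^*\|,\quad\forall\,t\ge\tau .
\]
Clearly $\tau\ge k$. By time invariance, the factor $\frac12$ improves to $2^{-j}$ for $t\ge j\tau$.

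\subsection{The Z-transform}

Suppose that a scalar player follows \eqref{eq:HGDA}, and that her gradient at time $t$ is $w_t-b_t$. We call $b_t$ her \emph{target}. Then $(S+G)(\sigma)w_t=G(\sigma)b_t$, so the transfer function from target to strategy is
\begin{equation}\label{eq:H}
H(z)=\frac{G(z)}{S(z)+G(z)} .
\end{equation}
Assume that $S+G$ is \emph{stable}, meaning that its roots lie in the open unit disk. Then $H(z)=\sum_{\nu\ge1}H_\nu z^{-\nu}$ for $|z|\ge1$, with real and summable coefficients. For a bounded target $(b_t)_{t\in\mathbb{Z}}$, the \emph{response} $w_t=\sum_\nu H_\nu b_{t-\nu}$ solves the recursion. The response to $e^{\ii\omega t}$ is $H(e^{\ii\omega})e^{\ii\omega t}$, and a periodic target has a periodic response. A chain of $m$ players, each of whom targets her predecessor, has transfer function $H^m$.

We need Kronecker's theorem and the easy half of Nehari's theorem; see \cite[Chapter 1]{Pel03}.

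\begin{theorem}\label{thm:hankel}
Let $K(z)=\sum_{\nu\ge1}K_\nu z^{-\nu}$ be rational of degree at most $d$, with all poles in the open unit disk. The Hankel operator $(K_{a+b+1})_{a,b\ge0}$ on $\ell^2$ has rank at most $d$. Its norm is at most $\sup|\varphi|$, for any bounded function $\varphi$ on the unit circle whose Fourier coefficient of $z^{-\nu}$ is $K_\nu$ for all $\nu\ge1$.
\end{theorem}

\paragraph{Notation}
When two points are being compared, $\Delta$ denotes the difference between the values of a quantity at those points. For $c\ge0$, $\clip(x;c)$ is the point of $[-c,c]$ nearest to $x$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\section{Analysis of Multiscale Gradient Descent}\label{sec:upper}

Fix an integer $r\ge1$ and positive weights $p_0,\dots,p_{r-1}$ with sum $1$. Put
\[
k=r+1,\qquad \eta=\frac1{4L},\qquad \alpha_j=10^{\,j-r}\quad(0\le j\le r).
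\]
\emph{Multiscale Gradient Descent} (MGD) starts from $\bu_{j,0}=\bw_0\in\mathcal{W}$ and iterates
\begin{equation}\label{eq:MGD}
\begin{split}
\bu_{j,t+1}&=(1-\alpha_j)\,\bu_{j,t}+\alpha_j\bw_t\qquad(0\le j<r),\\
\bw_{t+1}&=\Pi\Bigl(\sum_{j<r}p_j\bu_{j,t+1}-\eta F(\bw_t)\Bigr).
\end{split}
\end{equation}
Each player can carry out her part of \eqref{eq:MGD} alone, with one gradient per round.

The intuition is as follows. On the time scale $1/\alpha_j$, the faster averages agree with $\bw_t$ and have no effect. The slower ones are nearly frozen, and act as a regularizer of strength $s_j=4L\sum_{l<j}p_l$. The method therefore works on a whole sequence of regularized games at once. Their normal maps are
\[
\Phi_j(\bx)=\eta\bigl(F(\Pi\bx)+s_j\Pi\bx\bigr)+\bx-\Pi\bx\quad(0\le j\le r),
\]
to which we append $\Phi_k(\bx)=\bx$. Since $\eta s_r=1$, the differences $D_j=\Phi_{j+1}-\Phi_j$ are
\[
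D_j(\bx)=p_j\Pi\bx\quad(j<r),\qquad D_r(\bx)=-\eta F(\Pi\bx).
\]
All we need is that consecutive maps be close to each other.

\begin{proposition}\label{prop:chain}
Use either the maximum or the Euclidean norm. Let $F$ be any $L$-Lipschitz map on $\mathcal{W}$, and suppose that for all pairs of points and all $j<r$,
\begin{equation}\label{eq:near}
\|\Delta D_j\|\le\tfrac14\|\Delta\Phi_{j+1}\| .
\end{equation}
Then \eqref{eq:VI} has a unique solution $\bw^*$, and MGD satisfies
\begin{equation}\label{eq:rate}
\|\bw_{t+1}-\bw^*\|\le4^{k+1}\bigl(1-10^{-k}\bigr)^t\,\|\bw_0-\bw^*\|,\quad\forall\,t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:near} holds for $j=r$ as well, because $\eta L=1/4$. Write $\rho_j(\bx,\hat\bx)=\|\Phi_j(\bx)-\Phi_j(\hat\bx)\|$. For every $j<k$ we obtain
\begin{equation}\label{eq:metrics}
\tfrac34\rho_{j+1}\le\rho_j\le\tfrac54\rho_{j+1},\qquad \|\Delta D_j\|\le\tfrac13\rho_j .
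\end{equation}
If $\Phi_{j+1}$ is a bijection, then $D_j\circ\Phi_{j+1}^{-1}$ is a contraction, so $\Phi_j=(\mathrm{id}-D_j\circ\Phi_{j+1}^{-1})\circ\Phi_{j+1}$ is a bijection. Hence every $\Phi_j$ is one. The zeros $\bx^*$ of $\Phi_0$ correspond to the solutions of \eqref{eq:VI}, through $\bw^*=\Pi\bx^*$ and $\bx^*=\bw^*-\eta F(\bw^*)$. This gives existence and uniqueness.

At a time $t\ge1$ put $\bv_j=p_j\bu_{j,t}$ for $j<r$, $\bv_r=-\eta F(\bw_{t-1})$, and $\bx=\sum_{j<k}\bv_j$. Then $\bw_t=\Pi\bx$. Marking the next round by a plus sign, \eqref{eq:MGD} reads
\[
\bv_j^+=(1-\alpha_j)\bv_j+\alpha_jD_j(\bx)\qquad(0\le j<k).
\]
Let $\by_j=\Phi_j^{-1}(\sum_{l<j}\bv_l)$, so that $\by_0=\bx^*$ and $\by_k=\bx$. With $\gamma=2/5$, define
\[
e_j=\|\bv_j-D_j(\by_j)\|=\rho_{j+1}(\by_{j+1},\by_j),\qquad V=\max_{j<k}\gamma^{-j}e_j .
\]

We claim that $V$ contracts. By \eqref{eq:metrics} and the triangle inequality,
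\begin{equation}\label{eq:fast}
\rho_{j+1}(\bx,\by_j)\le\sum_{l=j}^{k-1}(5/4)^{l-j}e_l\le2\gamma^jV .
\end{equation}
Thus $\|D_j(\bx)-D_j(\by_j)\|\le\frac12\gamma^jV$, and so $\|\bv_j^+-\bv_j\|\le\frac32\alpha_j\gamma^jV$. Since $\alpha_l\gamma^l=4^{l-j}\alpha_j\gamma^j$,
\[
\rho_j(\by_j^+,\by_j)\le\sum_{l<j}\|\bv_l^+-\bv_l\|\le\tfrac12\alpha_j\gamma^jV .
\]
Combining these estimates with \eqref{eq:metrics} gives
\begin{align*}
e_j^+&\le(1-\alpha_j)e_j+\alpha_j\|D_j(\bx)-D_j(\by_j)\|+\|D_j(\by_j^+)-D_j(\by_j)\|\\
&\le\bigl(1-\alpha_j+\tfrac12\alpha_j+\tfrac16\alpha_j\bigr)\gamma^jV .
\end{align*}
As $\alpha_j/3\ge10^{-k}$, we conclude that $V^+\le(1-10^{-k})V$.

It remains to compare $V$ with the error. By \eqref{eq:metrics} and \eqref{eq:fast}, $\|\bx-\bx^*\|\le2(4/3)^{k-1}V$. Let $R=\sum_{j<k}\|\bv_j-D_j(\bx^*)\|$. Since $\Phi_j(\bx^*)=\sum_{l<j}D_l(\bx^*)$, we have
\[
e_j\le\|\bv_j-D_j(\bx^*)\|+\tfrac13\rho_j(\by_j,\bx^*)\le R,
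\]
and hence $V\le(5/2)^{k-1}R$. If $R_1$ is the value of $R$ at time $1$, then for any initial averages $\bu_{j,0}$,
\begin{equation}\label{eq:general}
\|\bw_{t+1}-\bw^*\|\le4^k(1-10^{-k})^tR_1 .
\end{equation}
With $\bu_{j,0}=\bw_0$ we have $R_1\le\frac54\|\bw_0-\bw^*\|$, which proves \eqref{eq:rate}.
\end{proof}

Without constraints, the averages can be eliminated in the frequency domain. Let $Q(z)=\prod_{j<r}(z-1+\alpha_j)$ and $Q_j(z)=Q(z)/(z-1+\alpha_j)$. Applying $Q(\sigma)$ to \eqref{eq:MGD} gives the HGDA rule
\begin{equation}\label{eq:SG}
S(z)=z\Bigl(Q(z)-\sum_{j<r}p_j\alpha_jQ_j(z)\Bigr),\qquad G(z)=\eta\,Q(z),
\end{equation}
whose horizon is $k$. Arbitrary initial conditions cost little (Appendix~\ref{app:hgda}).

\begin{proposition}\label{prop:hgda}
Under the hypotheses of Proposition~\ref{prop:chain}, and without constraints, every trajectory of the rule \eqref{eq:SG} satisfies $\|\bw_t-\bw^*\|\le e^{O(k^2)}(1-10^{-k})^t\max_{s<k}\|\bw_s-\bw^*\|$.
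\end{proposition}

We now choose the weights.

\begin{theorem}\label{thm:upper}
Let $r=\lceil8\sqrt\kappa\rceil$ and $p_j=(2j+1)/r^2$. In every $(\mu,L)$-game, with any number of players, MGD converges to the unique Nash equilibrium at the rate \eqref{eq:rate}. On unconstrained $(\mu,L)$-games, the HGDA rule \eqref{eq:SG} has horizon $O(\sqrt\kappa)$ and halving time $e^{O(\sqrt\kappa)}$. The same holds if $\mu$, $L$ and the error all refer to the Euclidean norm.
\end{theorem}

\begin{proof}
The weights sum to $1$, and $s_j=4Lj^2/r^2$. We verify \eqref{eq:near}. Take two points $\bx,\hat\bx$ with projections $\bw\ne\hat\bw$; if the projections agree there is nothing to prove. Let $i$ attain the maximum in \eqref{eq:P}, so that $\Delta\bw^{(i)}\ne\mathbf{0}$. A projection onto a convex set satisfies $\langle\Delta\bx^{(i)}-\Delta\bw^{(i)},\Delta\bw^{(i)}\rangle\ge0$. Therefore, for $j<r$,
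\[
\langle\Delta\Phi_{j+1}^{(i)},\Delta\bw^{(i)}\rangle\ge\eta\bigl(\mu\|\Delta\bw\|^2+s_{j+1}|\Delta\bw^{(i)}|^2\bigr)\ge2\eta\sqrt{\mu s_{j+1}}\,\|\Delta\bw\|\,|\Delta\bw^{(i)}| .
\]
By the Cauchy--Schwarz inequality and the choice of $r$,
\[
\|\Delta\Phi_{j+1}\|\ge\frac{j+1}{r\sqrt\kappa}\|\Delta\bw\|\ge\frac{8(j+1)}{r^2}\|\Delta\bw\|\ge4p_j\|\Delta\bw\|=4\|\Delta D_j\| .
\]
Propositions~\ref{prop:chain} and~\ref{prop:hgda} now apply, and the halving time is $O(k^210^k)$.
\end{proof}

Adding a constant vector to $F$, or shrinking the strategy sets, preserves \eqref{eq:P}. The guarantee is therefore uniform over such changes. With one coordinate per player, this uniformity characterizes P-games (Appendix~\ref{app:converse}).

\begin{proposition}\label{prop:converse}
Let $F:\R^N\to\R^N$ be Lipschitz. Consider a method applied to the operators $F+\bb$ on compact boxes $\mathcal{W}$, from a starting point $\bw_0\in\mathcal{W}$. Suppose that there are $\tau$ and $C>0$ such that, for all $\mathcal{W}$ and $\bw_0$, the iterate $\bw_\tau$ is a $C$-Lipschitz function of $\bb$, and $\|\bw_\tau-\bw^*\|\le\frac12\|\bw_0-\bw^*\|$ for every $\bb$ and every corresponding solution $\bw^*$ of \eqref{eq:VI}. Then $F$ satisfies \eqref{eq:P} for some $\mu>0$.
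\end{proposition}

\paragraph{Singular Case}
A game is a \emph{P$_0$-game} if any two distinct profiles admit a player with $\Delta\bw^{(i)}\ne\mathbf{0}$ and $\langle\Delta F^{(i)},\Delta\bw^{(i)}\rangle\ge0$. This class contains every monotone game. Regularization, as in \cite{FK99}, reduces it to Theorem~\ref{thm:upper}, although the parameters now depend on $N$ (Appendix~\ref{app:singular}).

\begin{corollary}\label{cor:singular}
Consider an $N$-player P$_0$-game with an $L$-Lipschitz operator and strategy sets of diameter at most $d$. For $0<\epsilon\le L$, run MGD on $F(\bw)+\epsilon(\bw-\bw_0)$. With parameters that depend only on $N$, $L$ and $\epsilon$, it converges to a profile at which no player can gain more than $\epsilon d^2$ by deviating.
\end{corollary}

\section{Limits of Historical Methods}\label{sec:lower}

In strongly monotone games, one stored vector and $\mathrm{poly}(\kappa)$ rounds suffice. One might therefore suspect that Theorem~\ref{thm:upper} is wasteful. We show that it is close to the best possible.

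\begin{theorem}\label{thm:lower}
There are universal constants $c,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, and suppose that an HGDA rule converges in every scalar $(\mu,L)$-game. Then its horizon $k$ and its halving time $\tau$ on these games satisfy
\[
k\ge\frac{c\sqrt\kappa}{\log^3\kappa},\qquad \tau\ge\exp\Bigl(\frac{c\sqrt\kappa}{\log\kappa}\Bigr).
\]
\end{theorem}

We first show that a convergent rule has an almost real frequency response. We then show that such a response forces the rule to be long and slow. Fix the constants
\[
\varepsilon=1/64,\qquad \Gamma=\sqrt{1+\varepsilon^2},\qquad \beta=\Gamma^{-1/2}<1 .
\]

\begin{proposition}\label{prop:cycle}
There is a universal constant $C_0$ with the following property. Let $n\ge1$, $\delta=2^{-n}$ and $m=\lceil2n(n+1)/\log_2\Gamma\rceil$. Suppose that $S+G$ is stable, and that $K=H^m$ satisfies
\[
M:=\max_{\omega}|\im K(e^{\ii\omega})|\ge2\delta .
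\]
Then \eqref{eq:HGDA} has a nonconstant periodic trajectory in a scalar game with $L=129$ and $\mu=(C_0n2^n)^{-2}$.
\end{proposition}

The idea is to let the game read the time from the players' memory. A group of players travels around a circle. For each pair of moments we create a \emph{witness}, whose target is the same at both moments. Because of the phase lag, her strategy is not the same. The game amplifies this difference and uses it to drive the circular motion. It consults a witness only where her target is constant, and there she is herself the player required by \eqref{eq:P}.

\begin{proof}
\emph{Step 1: the orbit.} By continuity there is a frequency $\omega=2\pi a/T$, with $a$ and $T$ coprime, such that $|\im K(e^{\ii\omega})|\ge\frac34M$. Then $T\ge3$, because $K(\pm1)$ is real. Moreover $|H(e^{\ii\omega})|^m\ge\delta$, so the choice of $m$ gives
\[
|H(e^{\ii\omega})|^{-(n+1)}\le\Gamma^{1/2}=\beta\Gamma .
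\]
Let $\Xi$ be the set of the $4T$ multiples of $\pi/(2T)$ modulo $2\pi$. Define $T$-periodic sequences in $\R^\Xi$ by
\[
\bh_t(\xi)=\cos(\omega t-\xi),\qquad \bg_t(\xi)=\re\bigl(H(e^{\ii\omega})^{-(n+1)}e^{\ii(\omega t-\xi)}\bigr).
\]
Thus $\bh$ is the response of $H^{n+1}$ to $\bg$. For an ordered pair $e=(s,t)$ of distinct residues modulo $T$, let $\ell_e=|e^{\ii\omega s}-e^{\ii\omega t}|>0$. The direction of this chord belongs to $\Xi$. Consequently
\begin{equation}\label{eq:chords}
\|\bh_s-\bh_t\|=\ell_e,\qquad \|\bg_s-\bg_t\|\le\beta\Gamma\ell_e .
\end{equation}

\emph{Step 2: the witnesses.} Fix $e=(s,t)$. Let $\psi\in\Xi$ be the midpoint of a shortest arc between the angles $\omega s$ and $\omega t$. These angles are then $\psi\pm\theta_0$, where $0<\theta_0\le\pi/2$ and $\ell_e=2\sin\theta_0$. Define the even functions
\[
q(\theta)=\clip(\cos\theta-\cos\theta_0;\,\varepsilon\sin\theta_0),\qquad f(\theta)=\cos\theta-\cos\theta_0-q(\theta).
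\]
Let $(x_{e,t'})_{t'\in\mathbb{Z}}$ be the response of $K$ to the periodic signal $f(\omega t'-\psi)$. We claim that
\begin{equation}\label{eq:lag}
|x_{e,s}-x_{e,t}|\ge\delta\ell_e .
\end{equation}

The function $q$ is Lipschitz, so its Fourier series $\sum_{\nu\ge0}q_\nu\cos\nu\theta$ converges absolutely. It is monotone on $[0,\pi]$ and $|q'|\le1$. Parseval's identity therefore gives
\[
\sum_{\nu\ge1}\nu^2q_\nu^2=\frac2\pi\int_0^\pi|q'|^2\le\frac2\pi\int_0^\pi|q'|\le\frac4\pi\varepsilon\sin\theta_0 .
\]
We also have $\sum_{\nu\ge1}\sin^2(\nu\theta_0)/\nu^2=\theta_0(\pi-\theta_0)/2\le\frac{\pi^2}{4}\sin\theta_0$. By the Cauchy--Schwarz inequality,
\[
\sum_{\nu\ge1}|q_\nu\sin\nu\theta_0|\le\sqrt{\pi\varepsilon}\,\sin\theta_0\le\tfrac14\sin\theta_0 .
\]
With $\theta=\omega t'-\psi$, the response to $\cos\nu\theta$ is $\re(K(e^{\ii\nu\omega})e^{\ii\nu\theta})$. Its values at $\theta=\pm\theta_0$ differ by $2\im K(e^{\ii\nu\omega})\sin\nu\theta_0$, up to sign. Hence
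\[
|x_{e,s}-x_{e,t}|\ge2\cdot\tfrac34M\sin\theta_0-2M\cdot\tfrac14\sin\theta_0=\tfrac12M\ell_e,
\]
which proves \eqref{eq:lag}.

Next we express the target as a function of the position $\bh\in\R^\Xi$. Let
\[
E_e(\bh)=\|\bh-\bh_s\|+\|\bh-\bh_t\|-\Gamma\ell_e ,
\]
and call $e$ \emph{quiet} at $\bh$ if $E_e(\bh)\le0$. Writing $v=\bh(\psi)-\cos\theta_0$, set
\[
f_e(\bh)=\clip\bigl(v-\clip(v;\varepsilon\ell_e/2);\ \max\{E_e(\bh),0\}/\varepsilon\bigr).
\]
This function is $128$-Lipschitz, and it vanishes wherever $e$ is quiet.

On the orbit the outer clipping has no effect. Indeed, at $\bh=\bh_{t'}$ the number $|v|$ is the distance from $e^{\ii\omega t'}$ to the line through $e^{\ii\omega s}$ and $e^{\ii\omega t}$. By \eqref{eq:chords} and plane geometry, $E_e(\bh_{t'})\ge\sqrt{\ell_e^2+4v^2}-\Gamma\ell_e$. The right side is convex in $|v|$. At $|v|=\varepsilon\ell_e/2$ it vanishes and has slope $2\varepsilon/\Gamma\ge\varepsilon$. So $E_e(\bh_{t'})\ge\varepsilon(|v|-\varepsilon\ell_e/2)$ whenever $|v|\ge\varepsilon\ell_e/2$, and therefore
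\begin{equation}\label{eq:target}
f_e(\bh_{t'})=f(\omega t'-\psi),\quad\forall\,t' .
\end{equation}

\emph{Step 3: reading the time.} For a vector $\bx=(x_e)_e$, a residue $s$, and a pair $e=(s,t)$, define
\begin{align*}
d_e(\bh,\bx)&=\min\bigl\{\|\bh-\bh_s\|+|x_e-x_{e,s}|/\delta,\ \ \Gamma\ell_e-\|\bh-\bh_t\|\bigr\},\\
d_s(\bh,\bx)&=\max\bigl\{\|\bh-\bh_s\|,\ \max_{t\ne s}d_{(s,t)}(\bh,\bx)\bigr\}.
\end{align*}
Following McShane's extension formula \cite{McS34}, let $\Psi(\bh,\bx)\in\R^\Xi$ have coordinates
\[
\Psi(\bh,\bx)(\xi)=\min_s\bigl\{\bg_s(\xi)+\beta d_s(\bh,\bx)\bigr\}.
\]
Put $\bx_t=(x_{e,t})_e$. Then $d_t(\bh_t,\bx_t)=0$. For $s\ne t$, inequality \eqref{eq:lag} and $\Gamma\le2$ give $d_s(\bh_t,\bx_t)\ge\Gamma\ell_{(s,t)}$. Together with \eqref{eq:chords}, this shows that
\begin{equation}\label{eq:decode}
\Psi(\bh_t,\bx_t)=\bg_t,\quad\forall\,t .
\end{equation}

The map $\Psi$ is $\beta$-Lipschitz in $\bh$ and $(1/\delta)$-Lipschitz in $\bx$. If $e=(s,t)$ is not quiet at $\bh$, then $d_e(\bh,\bx)<\|\bh-\bh_s\|$ for every $\bx$, so $\Psi(\bh,\cdot)$ does not depend on $x_e$. Now compare any two points. Whenever $e$ fails to be quiet at one of them, we may change $x_e$ there to its value at the other, without changing $\Psi$. The remaining pairs $e$ are quiet at both points, and so have $\Delta f_e=0$. With an empty maximum read as zero, we obtain
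\begin{equation}\label{eq:secant}
\|\Delta\Psi\|\le\beta\|\Delta\bh\|+\frac1\delta\max_{e:\,\Delta f_e=0}|\Delta x_e| .
\end{equation}

\emph{Step 4: the game and its cycle.} There is one player for each coordinate of the vectors $\by^0,\dots,\by^n\in\R^\Xi$, and one for each of the variables $x_e^1,\dots,x_e^m$. Player $i$ has a target $B^{(i)}(\bw)$, which depends only on the other players, and pays $\frac12(w^{(i)}-B^{(i)}(\bw))^2$. The targets are given by the following table, where $\bx^m=(x_e^m)_e$:
\[
\begin{array}{c|cccc}
\text{players}&\by^0&\by^l\ \ (1\le l\le n)&x_e^1&x_e^l\ \ (2\le l\le m)\\[2pt]\hline
\rule{0pt}{13pt}\text{targets}&\delta\,\Psi(\by^n,\bx^m)&2\by^{l-1}&f_e(\by^n)&x_e^{l-1}
\end{array}
\]
The map $B$ is $128$-Lipschitz, so $F(\bw)=\bw-B(\bw)$ is $129$-Lipschitz.

Let $\by^l$ follow the response of $H^{l+1}$ to $2^l\delta\bg_t$, and let $x_e^l$ follow the response of $H^l$ to $f_e(\bh_t)$. Then $\by^n_t=\bh_t$, and $\bx^m_t=\bx_t$ by \eqref{eq:target}. By \eqref{eq:decode}, the target of $\by^0$ is $\delta\bg_t$. Every player thus follows the response to her own target, and we have a nonconstant periodic solution of \eqref{eq:HGDA}.

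\emph{Step 5: the P-property.} Take two distinct profiles. Let $\zeta\ge0$ be defined by $\zeta^2=\max\{0,\max_i\Delta w^{(i)}\Delta F^{(i)}\}$. For every player, $(\Delta w^{(i)})^2\le\Delta w^{(i)}\Delta B^{(i)}+\zeta^2$, and therefore
\begin{equation}\label{eq:link}
(\Delta w^{(i)})^2\le(\Delta B^{(i)})^2+2\zeta^2 .
\end{equation}
Applying \eqref{eq:link} along the two kinds of chains gives
\[
|\Delta x_e^l|\le|\Delta f_e|+\sqrt{2m}\,\zeta,\qquad
\|\Delta\by^l\|\le2^l\delta\|\Delta\Psi\|+2^{l+1}\sqrt2\,\zeta\le\|\Delta\Psi\|+3\zeta/\delta .
\]
Let $Y=\max_l\|\Delta\by^l\|$. By \eqref{eq:secant}, $Y\le\beta Y+(3+\sqrt{2m})\zeta/\delta$. Since $m=O(n^2)$ and $\beta<1$ is a universal constant,
\[
\|\Delta\bw\|\le128\,Y+\sqrt{2m}\,\zeta\le C_0n2^n\zeta .
\]
In particular $\zeta>0$, and \eqref{eq:P} holds with $\mu=(C_0n2^n)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
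By rescaling $F$ and $G$ we may assume that $L=129$. For large $\kappa$, the one-player games $F(w)=w-b$ belong to the class. Convergence in these games forces $S+G$ to be stable and $S(1)=0$, so $H(1)=1$.

Let $n$ be the largest integer with $(C_0n2^n)^{-2}\ge\mu$, and define $\delta,m,K,M$ as in Proposition~\ref{prop:cycle}. Then $\delta=O(\log\kappa/\sqrt\kappa)$ and $m=O(\log^2\kappa)$. A convergent rule has no nonconstant periodic trajectory, so
\[
M<2\delta .
\]
Write $K(z)=\sum_{\nu\ge1}K_\nu z^{-\nu}$, and note that $\sum_\nu K_\nu=K(1)=1$.

\emph{The horizon.} Let $\mathcal{H}$ be the Hankel operator of $K$. Theorem~\ref{thm:hankel}, with $\varphi=K-\overline K$, shows that $\mathcal{H}$ has rank at most $km$ and norm at most $2M$. The same bounds hold for $\mathcal{H}'=(K_{a+b+2})_{a,b\ge0}$, the product of $\mathcal{H}$ with the unilateral shift. Therefore
\[
1=\sum_{\nu\ge1}K_\nu=\tr\mathcal{H}+\tr\mathcal{H}'\le4kmM .
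\]
This gives $k\ge1/(8m\delta)=\Omega(\sqrt\kappa/\log^3\kappa)$.

\emph{The halving time.} Assume that $\tau<\infty$. We have $\im K(e^{\ii\omega})=-\sum_\nu K_\nu\sin\nu\omega$, and $|\sum_{\nu\le t}\sin\nu\omega|\le\min\{t,\pi/\omega\}$ on $(0,\pi]$. Hence
\begin{equation}\label{eq:bode}
\Bigl|\sum_{\nu\le t}K_\nu\Bigr|\le\frac{2M}\pi\int_0^\pi\min\{t,\pi/\omega\}\,d\omega=2M(1+\ln t).
\end{equation}
Consider a chain of $m$ players in which the first targets the constant $1$ and each of the others targets her predecessor. By \eqref{eq:link} it satisfies \eqref{eq:P} with constant $1/(2m)$, so it belongs to the class for large $\kappa$. At its equilibrium everyone plays $1$. The responses to a unit step at time $0$ form a trajectory for $t\ge0$. In this trajectory, player $l$ plays at time $t$ the sum of the coefficients of $z^{-1},\dots,z^{-t}$ in $H^l$.

By Parseval's identity, the mean of $|K|^2$ on the circle is at most $2M^2\le1$. By Jensen's inequality, the mean of $|H^l|^2$ is at most $1$ for every $l\le m$. So every strategy at time $t$ has absolute value at most $\sqrt t$, and the initial error is at most $1+\sqrt k\le1+\sqrt\tau$. At time $t=2\tau^2$ the error is then at most $2^{-2\tau}(1+\sqrt\tau)\le\frac12$. Applying \eqref{eq:bode} to the last player yields
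\[
\tfrac12\le4\delta\bigl(1+\ln(2\tau^2)\bigr),
\]
and so $\ln\tau=\Omega(1/\delta)=\Omega(\sqrt\kappa/\log\kappa)$.
\end{proof}

A compactness argument removes the assumption of a shared rule (Appendix~\ref{app:hetero}).

\begin{corollary}\label{cor:hetero}
Let $\kappa\ge\kappa_0$, and fix finite $k$ and $\tau$. Suppose that for every $N$ one can assign to each of $N$ players her own HGDA rule of horizon $k$, so that the halving time on $N$-player scalar $(\mu,L)$-games is at most $\tau$. Then $k$ and $\tau$ satisfy the bounds of Theorem~\ref{thm:lower}.
\end{corollary}

\paragraph{Stability of the Characteristic Polynomial}
In a linear game $F(\bw)=A\bw-\bb$, convergence of \eqref{eq:HGDA} is governed by the polynomial $\det(S(z)\mathbf{I}+G(z)A)$, as in \cite{AP20}. Kellogg \cite{Kel72} showed that the eigenvalues of an $N\times N$ P-matrix stay at an angle of at least $\pi/N$ from the negative real axis. We use a bound that depends on $\mu$ instead of $N$. The proof is in Appendix~\ref{app:linear}.

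\begin{theorem}\label{thm:linear}
Let $A$ be the matrix of a linear scalar $(\mu,L)$-game. Every eigenvalue $\lambda$ of $A$ with $\re\lambda<0$ satisfies $|\im\lambda|^4\ge\frac12\mu|\re\lambda|^3$. Moreover, there is an HGDA rule with horizon $k=\lceil46\kappa^{1/4}\rceil+1$, depending only on $\mu$ and $L$, for which all roots of $\det(S(z)\mathbf{I}+G(z)A)$ have modulus at most $1-10^{-k}$.
\end{theorem}

This rule passes the stability test on every linear scalar game of the class. For large $\kappa$, Theorem~\ref{thm:lower} shows that it still fails in a nonlinear one.

\section{Concluding Remarks}

We have shown that the P-condition, which does not make gradient play stable, does guarantee convergence once the players have enough memory. For historical methods, and in the maximum norm, both the memory required and the logarithm of the time required are $\sqrt\kappa$ up to logarithmic factors. The first-order theory of these games thus differs sharply from that of monotone games, and it cannot be recovered from linear instances.

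Some questions remain. Our upper and lower bounds differ by powers of $\log\kappa$, and we made no attempt to optimize constants. The lower bound uses a large number of players, and we do not claim it for the Euclidean condition number. Most importantly, it concerns linear rules with fixed coefficients. We do not know whether adaptive or randomized dynamics can solve all uniform P-games in a number of rounds that is polynomial in $\kappa$ and independent of $N$.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:hgda}}\label{app:hgda}

\begin{proof}
Take any trajectory of \eqref{eq:SG}, and let $E=\max_{s<k}\|\bw_s-\bw^*\|$. Define $\bu_{j,t}$ by the first line of \eqref{eq:MGD}, starting from $\bu_{j,0}=\bw^*$. Put
\[
\mathbf{d}_t=\bw_{t+1}-\sum_{j<r}p_j\bu_{j,t+1}+\eta F(\bw_t).
\]
Since $Q(\sigma)\bu_{j,t}=\alpha_jQ_j(\sigma)\bw_t$, the recursion \eqref{eq:HGDA} says that $Q(\sigma)\mathbf{d}_t=\mathbf{0}$. The roots $1-\alpha_j$ of $Q$ are distinct and lie in $[0.9,1)$. Hence $\mathbf{d}_t=\sum_{j<r}(1-\alpha_j)^{t+1}\mathbf{c}_j$ for some vectors $\mathbf{c}_j$.

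For $t<r$, each $\bu_{j,t+1}$ is a convex combination of $\bw^*,\bw_0,\dots,\bw_t$. As $F(\bw^*)=\mathbf{0}$, this gives $\|\mathbf{d}_t\|\le3E$. Applying $Q_j(\sigma)$ to $\mathbf{d}_t$ at $t=0$ isolates the term $(1-\alpha_j)Q_j(1-\alpha_j)\mathbf{c}_j$. The absolute values of the coefficients of $Q_j$ sum to at most $2^r$, and $|Q_j(1-\alpha_j)|=\prod_{l\ne j}|\alpha_l-\alpha_j|\ge10^{-r^2}$. Thus $\|\mathbf{c}_j\|\le e^{O(k^2)}E$.

Replace $\bu_{j,t}$ by $\bu_{j,t}+(1-\alpha_j)^t\mathbf{c}_j/p_j$. Both lines of \eqref{eq:MGD} now hold, with $R_1\le e^{O(k^2)}E$. The claim follows from \eqref{eq:general}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

\begin{proof}
Let $F$ be $L$-Lipschitz, and put $\epsilon=\min\{1/2,1/(4CL)\}$. Take $\bw\ne\hat\bw$, let $d=\|\Delta\bw\|$, and let $\zeta^2=\max\{0,\max_i\Delta w^{(i)}\Delta F^{(i)}\}$. Obtain $\bv$ from $\hat\bw$ by resetting to $w^{(i)}$ every coordinate with $|\Delta w^{(i)}|\le\epsilon d$. Then $\|\bv-\bw\|=d$ and $\|\bv-\hat\bw\|\le\epsilon d$. Let $\mathcal{W}$ be the box with opposite corners $\bw$ and $\bv$.

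The point $\bw$ solves \eqref{eq:VI} for $\bb=-F(\bw)$. Define $\hat b^{(i)}$ to be $\min\{b^{(i)},-F^{(i)}(\bv)\}$ if $v^{(i)}>w^{(i)}$, the maximum of the same two numbers if $v^{(i)}<w^{(i)}$, and $b^{(i)}$ otherwise. Then $\bv$ solves \eqref{eq:VI} for $\hat\bb$. Moreover, $|b^{(i)}-\hat b^{(i)}|$ is the positive part of $\operatorname{sign}(v^{(i)}-w^{(i)})(F^{(i)}(\bv)-F^{(i)}(\bw))$, so
\[
\|\bb-\hat\bb\|\le\frac{\zeta^2}{\epsilon d}+L\epsilon d .
\]
Start the method at $\bv$. Under $\hat\bb$ its iterate at time $\tau$ is $\bv$, and under $\bb$ that iterate is within $d/2$ of $\bw$. Hence $d/2\le C\|\bb-\hat\bb\|$, which gives $\zeta^2\ge\epsilon d^2/(4C)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:singular}}\label{app:singular}

\begin{proof}
Let $\vartheta=\epsilon/(2L)$, and take two profiles at distance $a>0$. Consider the $N$ disjoint open intervals $(\vartheta^{j+1}a,\vartheta^ja)$, $0\le j<N$. One of the numbers $|\Delta\bw^{(i)}|$ equals $a$, so some interval contains none of them. Fix such a $j$. Change the second profile so that it agrees with the first for every player with $|\Delta\bw^{(i)}|\le\vartheta^{j+1}a$. This changes $F$ by at most $L\vartheta^{j+1}a$. The P$_0$-property of the new pair gives a player with $|\Delta\bw^{(i)}|\ge\vartheta^ja$ for whom, in the original pair,
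\[
\langle\Delta F^{(i)}+\epsilon\Delta\bw^{(i)},\Delta\bw^{(i)}\rangle\ge\epsilon|\Delta\bw^{(i)}|^2-L\vartheta^{j+1}a\,|\Delta\bw^{(i)}|\ge\tfrac\epsilon2\vartheta^{2N}a^2 .
\]
The regularized game is therefore an $(\frac\epsilon2\vartheta^{2N},2L)$-game, and Theorem~\ref{thm:upper} applies. At its equilibrium $\bw$ we have $\langle F^{(i)}(\bw),\bw^{(i)}-\bv\rangle\le\epsilon d^2$ for all $\bv\in\mathcal{W}^{(i)}$. Convexity of the costs completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hetero}}\label{app:hetero}

\begin{proof}
The games $F(\bw)=L\bw$ and $F(\bw)=\mu\bw$ show that, for each assigned rule, the monic polynomials $S+LG$ and $S+\mu G$ are stable. All assigned rules therefore have coefficients in one bounded set. By the pigeonhole principle, for every $j$ there is an assignment in which $j$ players have coefficients within $1/j$ of each other. Along a subsequence, these coefficients converge to those of a single rule.

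Take any scalar $(\mu,L)$-game and any initial conditions. For large $j$, let some of these $j$ players play the game. Give every other player the gradient $Lw^{(i)}$ and zero initial conditions. The result is again a $(\mu,L)$-game, so the halving inequality holds at each time $t\ge\tau$. For fixed $t$ the iterate depends continuously on the coefficients, so the inequality passes to the limit. The limit rule thus has halving time at most $\tau$ on all scalar $(\mu,L)$-games, and Theorem~\ref{thm:lower} applies to it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
Let $\lambda=-a+\ii b$ be an eigenvalue with $a>0$. Let $\Lambda$ be any diagonal matrix with entries at least $a/2$. For real $\bx\ne\mathbf{0}$, the coordinate provided by \eqref{eq:P} satisfies
\[
x^{(i)}((A+\Lambda)\bx)^{(i)}\ge\mu\|\bx\|^2+\tfrac a2(x^{(i)})^2\ge\sqrt{2\mu a}\,\|\bx\|\,|x^{(i)}| .
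\]
So $(A+\Lambda)^{-1}$ exists and has norm at most $1/\sqrt{2\mu a}$. By duality, for every real $\by$,
\begin{equation}\label{eq:dual}
\|(A^T+\Lambda)\by\|_1\ge\sqrt{2\mu a}\,\|\by\|_1 .
\end{equation}

Let $A^T\bv=\lambda\bv$ with $\|\bv\|_1=1$, and write $e^{\ii\theta}\bv=\by+\ii\hat\by$. Then $(A^T+\Lambda)\by=(\Lambda-a\mathbf{I})\by-b\hat\by$. In a coordinate with $|b\hat y^{(i)}|\le\frac a2|y^{(i)}|$, choose $\Lambda_{ii}\in[a/2,3a/2]$ so that this expression vanishes. In the other coordinates take $\Lambda_{ii}=a$, which leaves at most $|b||v^{(i)}|$ in absolute value. For uniformly random $\theta$, a given coordinate is of the second kind with probability at most $\frac2\pi\arctan(2|b|/a)\le4|b|/(\pi a)$. The mean of $\|\by\|_1$ is $2/\pi$. Averaging \eqref{eq:dual} gives $2b^2/a\ge\sqrt{2\mu a}$, that is, $b^4\ge\frac12\mu a^3$.

We deduce that every eigenvalue $\lambda$ satisfies
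\begin{equation}\label{eq:gap}
|\lambda+s|\ge\tfrac12\mu^{1/4}s^{3/4},\quad\forall\,s\ge0 .
\end{equation}
Indeed, \eqref{eq:P} gives $\|(A+s\mathbf{I})^{-1}\|\le1/\mu$, so $|\lambda+s|\ge\mu$. This settles the case $s\le\mu$. If $s>\mu$, then either $\re\lambda\ge-s/2$ and $|\lambda+s|\ge s/2$, or $\re\lambda<-s/2$ and $|\im\lambda|^4\ge\mu s^3/16$.

Now take $r=\lceil46\kappa^{1/4}\rceil$ and $p_j=((j+1)^4-j^4)/r^4$, so that $s_j=4Lj^4/r^4$. By \eqref{eq:gap},
\[
\eta|\lambda+s_{j+1}|\ge\frac{(j+1)^3}{2\sqrt2\,\kappa^{1/4}r^3}\ge\frac{16(j+1)^3}{r^4}\ge4p_j .
\]
Also $|\lambda|\le L$. Thus the map $F(w)=\lambda w$ on $\mathbb{C}=\R^2$ satisfies the hypotheses of Proposition~\ref{prop:chain} in the Euclidean norm. Let $S$ and $G$ be as in \eqref{eq:SG}. If $z$ is a root of $S+\lambda G$, then $w_t=z^t$ is a trajectory, and Proposition~\ref{prop:hgda} gives $|z|\le1-10^{-k}$. Finally, $\det(S(z)\mathbf{I}+G(z)A)$ is the product of the polynomials $S+\lambda G$ over the eigenvalues of $A$.
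\end{proof}

\end{document}
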